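# Optimal Query Strategies for Evading a Convex Positive Class, for Every Norm and with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary queries a classifier in order to find an undetected instance whose cost is within a factor $1+\epsilon$ of the minimum. For a convex positive class in $\mathbb R^D$ and an $\ell_1$ cost, Nelson et al. (2010) do this with $O(L+\sqrt L\,D)$ exact queries, where $L$ is the length of one binary search. We determine the query complexity up to constant factors for every norm and every accuracy. The result covers deterministic algorithms, randomized algorithms, and oracles that flip each label with probability $\eta$. With noise we also find the leading constants as the failure probability $\delta$ tends to zero. For $\ell_1$ costs and $\epsilon\le1$, the optimal expected number of queries is
$$(1+o(1))\left[\frac{L}{1-H_2(\eta)}+\frac{(2D+1)\ln(1/\delta)}{(1-2\eta)\ln\frac{1-\eta}{\eta}}\right],$$
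uniformly in $D$ and $L$. For any other fixed norm, a fractional covering number takes the place of $2D$. For $\ell_p$ costs with $p>1$ and any fixed $\epsilon$, we obtain the exact exponential rate of growth in $D$.

**Keywords:** Query Complexity, Evasion, Noisy Search, Polytope Approximation

## 1. Introduction

A detector that reveals its decisions can be probed. A spammer, for example, can submit variants of a message until one passes the filter, and then look for a passing variant closer to the original. The number of probes this takes measures the protection that the detector offers.

Lowd and Meek (2005) formalized this problem for linear classifiers. Nelson et al. (2010) extended it to classifiers with one convex class. Their main algorithm, $K$-step multi-line search, treats a convex positive class by searching along a set $\mathcal W$ of rays. It uses $O(L+\sqrt L\,|\mathcal W|)$ queries, and for $\ell_1$ costs the $2D$ coordinate rays suffice. Their work does not say whether searching along rays is the best strategy for other costs, and it lists noisy responses as a topic for future research.

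We show that a suitable multi-line search is optimal for every norm, with or without noise. The complexity is the sum of two terms. One is the length of a binary search. The other is the number of directions needed to meet every cap of a given depth on the unit cost sphere.

Section 2 fixes the model. Section 3 gives the main theorem, the algorithms and the lower bounds. Section 4 evaluates the result for $\ell_p$ costs, and Section 5 lists what remains open. The longer proofs are in the appendices.

### 1.1 Related Work

We strengthen the results of Nelson et al. for a convex positive class in three respects.

- **Cost.** Our upper and lower bounds match for every convex, positively homogeneous cost. The constants do not depend on the cost, the dimension or the accuracy.
- **Oracle.** Our search tolerates noisy labels, and its two leading constants are optimal.
- **Exponent.** For $p\ne2$, their exponential lower bound covers only $\epsilon<2^{(p-1)/p}-1$. We find the exact exponent for all $p>1$ and $\epsilon>0$.

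Searching a fixed set of rays amounts to finding the least of several integers by threshold queries. Gao et al. (1993) found the extrema of $n$ numbers from a universe $U$ with $\Theta(n+\log|U|)$ unary tests. The noiseless bound $O(L+D)$ for $\ell_1$ costs is therefore essentially theirs. Protecting each query by a majority vote gives $O((L+D)\log((L+D)/\delta))$ under noise.

Computation with noisy queries was studied by Feige et al. (1994). Sharp constants are known for a single binary search (Burnashev and Zigangirov, 1974; Dereniowski et al., 2021; Gu and Xu, 2023) and for a single OR (Zhu et al., 2023). Our problem is a binary search in which each comparison is an OR, and we show that the two costs add rather than multiply. From Gu and Xu we take the plan of searching and then verifying, and the separate counting of near and far queries in the lower bound.

Brieden et al. (2001) studied how well the inradius and other radii of a convex body in $\ell_p$ can be approximated with polynomially many oracle calls. Chen et al. (2026) expressed the exponent for covering an $\ell_p$ ball by smaller translates through a rate-distortion function. Our exponent concerns a different covering problem, but it has a similar form and is also proved by counting empirical distributions.

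## 2. Problem Setup

A classifier $f$ divides $\mathbb R^D$ into a convex positive class $\mathcal X^+$ and a negative class $\mathcal X^-$. The adversary's preferred instance is positive, and we place it at the origin. Any point may be queried.

### 2.1 Adversarial Cost

A *cost* is a convex, positively homogeneous function $A$ that is positive away from the origin. Every norm is a cost, and symmetry is not required. Put $\gamma=1+\epsilon$ and
$$\mathrm{MAC}=\inf_{x\in\mathcal X^-}A(x).$$
An *$\epsilon$-IMAC* is a negative instance of cost at most $\gamma\cdot\mathrm{MAC}$.

The adversary knows $A$, a bound $0<C^+\le\mathrm{MAC}$, and a negative instance $x^-$ of cost $C^-$. The initial gap is $G=C^-/C^+$. We assume throughout that $G\ge\gamma^3$. This excludes only gaps that two bisections would close.

### 2.2 Search Terminology

Let $S=\{u:A(u)=1\}$ be the set of *directions*, and let $S^*=\{w:\max_{u\in S}\langle w,u\rangle=1\}$. For $\beta\ge1$ and $w\in S^*$, the *$\beta$-cap* of $w$ is
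$$\operatorname{cap}(w,\beta)=\{u\in S:\langle w,u\rangle\ge1/\beta\}.$$
We use two covering numbers.

- $\nu(\beta)$ is the least size of a set of directions meeting every $\beta$-cap. Equivalently, the convex hull of the set must contain $\{A\le1/\beta\}$.
- $\tau(\beta)$ is the infimum of $\mu(S)$ over Borel measures $\mu$ giving every $\beta$-cap mass at least $1$.

Both are non-increasing in $\beta$ and finite for $\beta>1$, and $1\le\tau\le\nu$. We write $\tau(\gamma^-)=\inf_{\beta<\gamma}\tau(\beta)$.

If a factor $\beta<\gamma$ is spent on approximating the cost ball, a factor $\gamma/\beta$ remains for the binary search. The length of that search is
$$L(\beta)=\log_2\frac{\ln G}{\ln(\gamma/\beta)}.$$
We write $L=L(1)$. Up to rounding, this is the parameter of Nelson et al.

### 2.3 Query Complexity

All complexities are worst-case over the classifiers consistent with $C^+$ and $x^-$.

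- $Q_{\rm det}$ is the number of exact queries a deterministic algorithm needs to find an $\epsilon$-IMAC.
- $Q_{\rm rand}$ is the expected number of exact queries a randomized algorithm needs to succeed with probability $3/4$.
- $Q_{\eta,\delta}$ is the expected number needed to succeed with probability $1-\delta$ when each response is flipped independently with a known probability $\eta\in(0,1/2)$.

With $H_2$ the binary entropy in bits, put
$$I_\eta=1-H_2(\eta),\qquad J_\eta=(1-2\eta)\ln\frac{1-\eta}{\eta}.$$
Subscripts on $O$, $\Omega$ and $\Theta$ show what the implied constants depend on.

## 3. Evasion of a Convex Positive Class

**Theorem 1.** *The following hold for every cost $A$ and every $\epsilon>0$. The infima are over $1\le\beta<\gamma$.*

*(a) With absolute constants,*
$$Q_{\rm det}=\Theta\Big(\inf_\beta\{L(\beta)+\nu(\beta)\}\Big),\qquad Q_{\rm rand}=\Theta\Big(\inf_\beta\{L(\beta)+\tau(\beta)\}\Big).$$

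*(b) For $0<\delta\le1/4$,*
$$Q_{\eta,\delta}=\Theta_\eta\Big(\inf_\beta\{L(\beta)+\tau(\beta)\ln(1/\delta)\}\Big).$$

*(c) As $\delta\to0$ with $A,\epsilon,\eta$ fixed, uniformly in $G$,*
$$Q_{\eta,\delta}=(1+o(1))\left[\frac{L}{I_\eta}+\frac{(\tau(\gamma^-)+1)\ln(1/\delta)}{J_\eta}\right].$$

Section 3.1 proves the upper bounds and Section 3.2 the lower bounds.

### 3.1 $\epsilon$-IMAC Search along Rays

Fix $\beta\in[1,\gamma)$. Put $m=\lceil L(\beta)\rceil$, $M=2^m$, and $c_t=C^+G^{t/M}$ for $0\le t\le M$. Then $c_t/c_{t-1}\le\gamma/\beta$.

For a direction $u$, let $v(u)$ be the least $t\in\{1,\dots,M-1\}$ for which $c_tu$ is negative, or $M$ if there is none. By convexity, querying $c_tu$ answers the question "is $v(u)\le t$?" for $1\le t<M$. For $t=0$ and $t=M$ the answer is known in advance.

A *candidate* $(e,t)$ stands for the instance $c_te$ if $t<M$, and for $x^-$ if $t=M$. Its cost is $c_t$.

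**Lemma 2.** *For each classifier $f$ there is a $w_f\in S^*$ with the following property. If $v(e)\le t$, and some $u\in\operatorname{cap}(w_f,\beta)$ has $v(u)\ge t$, then $(e,t)$ is an $\epsilon$-IMAC.*

**Proof.** A minimizing sequence of negative instances has a limit point $x_0$. It has cost $\mathrm{MAC}$ and is not interior to $\mathcal X^+$. Separating $x_0$ from $\mathcal X^+$ gives $w_f\in S^*$ such that
$$\langle w_f,x\rangle\le\langle w_f,x_0\rangle\le\mathrm{MAC}\qquad\text{for all }x\in\mathcal X^+.$$

The candidate is negative because $v(e)\le t$. If $t>1$, then $c_{t-1}u$ is positive, so $c_{t-1}/\beta\le\mathrm{MAC}$. This inequality also holds for $t=1$, since $c_0=C^+$. Hence $c_t\le\gamma\cdot\mathrm{MAC}$. ∎

It therefore suffices to minimize $v$ over a list $\mathcal W$ of $n$ directions that meets $\operatorname{cap}(w_f,\beta)$. Write $v^*=\min_{\mathcal W}v$. With exact responses, this is the problem of Gao et al. (1993). Appendix A includes a short proof of the version we need.

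**Lemma 3.** *A deterministic algorithm finds $v^*$, and a direction attaining it, with $O(m+n)$ exact queries.*

#### 3.1.1 Multi-Line Search with Growing Steps

For noisy responses we use two known subroutines. Each errs with probability at most $\xi<1/2$, and the query bounds hold on every run.

- **(S)** Binary search among $2^K$ positions takes $\big(K+O(\sqrt{K\log(1/\xi)}+\log(1/\xi))\big)/I_\eta$ queries (Dereniowski et al., 2021, Theorem 1.4).
- **(O)** The OR of $n$ bits takes $O_\eta(n\log(1/\xi))$ queries (Feige et al., 1994).

As in $K$-step multi-line search, we advance $K$ steps along one direction and then check the others. We make two changes. The leading direction is random, so a failed check prunes a constant fraction of the directions on average. Also, $K$ grows as long as the checks succeed, so the checks and the discarded steps cost little compared with the progress already made.

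**Algorithm 1** (Growing-Step Multi-Line Search, with parameter $\kappa$).

Set $B=\{1,\dots,M\}$ and choose any $e^*\in\mathcal W$. At the start of *stage* $j=1,2,\dots$, draw $e$ uniformly from the current list $\mathcal W$. Then run *rounds* $k=1,2,\dots$ as follows.

1. Put $K=\min\{jk^2|\mathcal W|,\ \log_2|B|\}$ and $\xi=\kappa2^{-j-k}/6$.
2. Cut $B$ into $2^K$ equal intervals. Use (S) to find the interval $B'$ containing $\min\{v(e),\max B\}$.
3. Use (O) to decide whether some $u\in\mathcal W$ has $v(u)<\min B'$.
4. If so, test this inequality for each $u\in\mathcal W$ by a majority vote with error at most $\xi$. Keep only the directions reported to satisfy it, and begin the next stage.
5. If not, set $e^*\gets e$ in case $\max B'<\max B$. Then set $B\gets B'$. If $B=\{t\}$, return $(e^*,t)$.

**Lemma 4.** *Let $0<\kappa\le1/4$. Algorithm 1 can be cut off after $(1+\kappa)m/I_\eta+O_{\kappa,\eta}(n)$ queries so that, with probability at least $1-\kappa$, it returns $(e^*,v^*)$ with $v(e^*)=v^*$.*

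The proof is in Appendix A.

#### 3.1.2 Weighted Verification

To reduce the error from $\kappa$ to $\delta$, we verify the candidate. By Lemma 2, a candidate that costs too much is contradicted by every direction in one cap. Those directions can share the work of detecting it.

**Lemma 5.** *Give the directions of $\mathcal W$ weights $y_u\in[0,1]$ with sum $|y|$, and let $0<\kappa,\delta\le1/4$. There is an algorithm whose expected number of noisy queries is at most*
$$\frac{1+\kappa}{1-2\kappa}\left[\frac m{I_\eta}+\frac{(|y|+1)\ln(1/\delta)}{J_\eta}\right]+O_{\kappa,\eta}(n).$$
*If $\operatorname{cap}(w_f,\beta)$ has weight at least $1$, it returns an $\epsilon$-IMAC with probability at least $1-\delta$.*

**Proof.** Put $\Lambda=(1-\eta)/\eta$ and $b=\ln(2/\delta)/\ln\Lambda$. To *confirm a claim with margin $h$*, repeat its query until the supporting responses outnumber the opposing ones by $h$. By the gambler's ruin formula, a false claim is ever confirmed with probability $\Lambda^{-h}$.

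A *trial* first obtains a candidate $(e,t)$ from Lemma 4. It then confirms "$v(e)\le t$" with margin $\lceil b\rceil$, and "$v(u)\ge t$" with margin $\lceil y_ub\rceil$ for each $u$ in the original list. Claims that are true a priori are skipped. The margins sum to at most $a=(|y|+1)b+n+1$. The trial accepts if all confirmations finish within
$$T=\left\lceil\frac{(1+\kappa)a}{1-2\eta}+\frac{4}{\kappa^3(1-2\eta)^2}\right\rceil$$
queries. We run independent trials until one accepts.

If all the claims are true, the responses form a single $\pm1$ walk with drift $1-2\eta$. The confirmations are finished by the time it reaches $a$. Since $(1-2\eta)T-a\ge\kappa(1-2\eta)T/2$, Chebyshev's inequality bounds the probability of running out of queries by $\kappa$. Each trial therefore accepts with probability at least $1-2\kappa$. The expected number of trials is at most $1/(1-2\kappa)\le2$, which gives the query bound.

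Suppose the candidate is not an $\epsilon$-IMAC. By Lemma 2, either the claim about $e$ is false, or the claims about all directions in the cap are false. In both cases the false claims have total margin at least $b$. The trial then accepts with probability at most $\Lambda^{-b}=\delta/2$. Summing over the trials gives error at most $\delta$. ∎

**Proof of the upper bounds in Theorem 1.** For $Q_{\rm det}$, apply Lemmas 2 and 3 to $\nu(\beta)$ directions that meet every $\beta$-cap.

For the randomized bounds, take a probability measure that gives every $\beta$-cap mass at least $1/(2\tau(\beta))$. A sample of $\lceil4\tau(\beta)\rceil$ directions misses $\operatorname{cap}(w_f,\beta)$ with probability at most $e^{-2}<1/4$. Lemmas 2 and 3 then give the bound on $Q_{\rm rand}$.

For (b), put $\lambda=\ln(2/\delta)$. Sample $\lceil16\tau(\beta)\lambda\rceil$ directions and give each the weight $1/\lambda$. The number falling in the cap has mean at least $8\lambda$. By the Chernoff bound, it is at least $\lambda$ except with probability $e^{-\lambda}=\delta/2$. Now apply Lemma 5 with error $\delta/2$.

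For (c), fix $\kappa$. Choose $\beta_0<\beta<\gamma$ and a measure of total mass at most $\tau(\gamma^-)+\kappa$ that gives every $\beta_0$-cap mass at least $1$. Since $S$ and $S^*$ are compact, $S$ splits into finitely many Borel cells on each of which every $\langle w,\cdot\rangle$ with $w\in S^*$ varies by at most $1/\beta_0-1/\beta$. Move the mass of each cell to one of its points, and truncate the weights at $1$.

Every $\beta$-cap now has weight at least $1$. Both $n$ and $m-L$ are bounded independently of $G$ and $\delta$. Apply Lemma 5, and let $\delta\to0$ and then $\kappa\to0$. ∎

### 3.2 Lower Bound

The next theorem applies to all algorithms, including those that do not search along fixed rays. It completes the proof of Theorem 1.

**Theorem 6.** *The lower bounds in Theorem 1(a) and (b) hold. Moreover, for $0<\kappa,\delta\le1/4$ and every cost,*
$$Q_{\eta,\delta}\ge(1-2\kappa-\delta)\frac L{I_\eta}+(\tau(\gamma^-)+1)\frac{(1-\delta)\ln(1/\delta)-\ln2}{J_\eta}-O_{\kappa,\eta}(1).$$

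The proof is in Appendix B. As in the Euclidean lower bound of Nelson et al., we compare a cost ball with a ball that lacks a cap. We also make the radius random. An algorithm with $Q$ queries learns only $O(Q)$ bits of the radius, and this determines a value of $\beta$ for which it must probe every $\beta$-cap.

### 3.3 Special Cases

Rescaling the coordinates removes finite positive feature weights, so we consider unweighted costs.

**The $\ell_1$ cost.** The $2D$ signed coordinate vectors meet every $1$-cap. Conversely, a direction lies in at most $\lfloor\beta\rfloor$ of the $2D$ caps $\{u:\pm u_i\ge1/\beta\}$. Hence
$$2D/\lfloor\beta\rfloor\le\tau(\beta)\le\nu(\beta)\le2D.\tag{1}$$

**Corollary 7.** *For $\ell_1$ costs and fixed $\eta$, as $\delta\to0$,*
$$Q_{\eta,\delta}=(1+o(1))\left[\frac L{I_\eta}+\frac{(2D+1)\ln(1/\delta)}{J_\eta}\right]$$
*uniformly in $D$, $G$ and $\epsilon\in(0,1]$.*

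**Proof.** For the upper bound, apply Lemma 5 with $\beta=1$ and unit weights on the coordinate directions. For each $\kappa$, the term $O_{\kappa,\eta}(D)$ is $o(D\ln(1/\delta))$. For the lower bound, (1) gives $\tau(\gamma^-)=2D$, and Theorem 6 applies. ∎

**Coarse approximation.** A set that meets every cap has the origin in the interior of its convex hull, so $\nu\ge D+1$. Thus $Q_{\rm det}=\Theta(L+D)$ for $\ell_1$ costs at every accuracy. A randomized adversary can use far fewer than $D$ queries.

**Corollary 8.** *For $\ell_1$ costs and $2\le\gamma\le D$, we have $Q_{\rm rand}=\Theta(\log_2\log_2G+D/\gamma)$.*

**Proof.** Take $\beta=\gamma/2$ and $k=\lfloor\beta\rfloor$. Let $u$ have $k$ uniformly placed entries $\pm1/k$ with independent signs. Every $w\in S^*$ has a coordinate with $|w_i|=1$. With probability $k/(2D)$ we have $w_iu_i=1/k$, and the other terms then have a non-negative sum with probability at least $1/2$. So $\tau(\beta)\le4D/k$, while $L(\beta)=\log_2\log_2G$.

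Conversely, let $\beta=\gamma/s$ with $s>1$. Then $L(\beta)=\log_2\log_2G-\log_2\log_2s$, and (1) gives $\tau(\beta)\ge s+D/\gamma$. The sum is at least $\log_2\log_2G+D/\gamma$. ∎

**Costs with $0<p<1$.** These costs are not convex, but with an exact oracle they reduce to $\ell_1$. A negative instance $x$ is a convex combination of at most $D$ axis points, each of cost $\|x\|_1$. Split these points into two halves. One of the two weighted averages is negative, and one query identifies such a half. After $\lceil\log_2D\rceil$ queries we reach a negative axis point.

Since $\|x\|_1\le\|x\|_p$ with equality on the axes, the two costs have the same MAC. If $G$ is measured in $\ell_1$, the values of $Q_{\rm det}$ and $Q_{\rm rand}$ for $\ell_p$ therefore exceed those for $\ell_1$ by an amount between $0$ and $\lceil\log_2D\rceil$.

**The Euclidean cost.** Here $\tau(\beta)$ is exactly the reciprocal of the normalized area of a $\beta$-cap. The uniform measure gives one inequality, and averaging over $w$ gives the other.

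## 4. General $\ell_p$ Costs

Let $1<p\le\infty$, let $q$ be the conjugate exponent, and put $r=\max\{2,q\}$.

By the net theorem of Haussler and Welzl (1987), for any probability measure on $\mathbb R^D$ some $O((D/\alpha)\ln(2/\alpha))$ points of its support meet every halfspace of measure at least $\alpha$. Hence
$$\nu(\beta)=O\big(D\,\tau(\beta)\ln(2\tau(\beta))\big).\tag{2}$$
It remains to estimate $\tau$.

### 4.1 Fixed Accuracy

Call $Z$ a *source* if it is uniform on a finite multiset of reals, symmetric about $0$, and not identically zero. For $0<\theta<1$ define
$$R_Z(\theta)=\inf\big\{I(Z;Y):\|\mathbb E[Z\mid Y]\|_q\ge\theta\|Z\|_q\big\},\qquad E_p(\theta)=\sup_ZR_Z(\theta).$$
The infimum is over finitely valued $Y$ jointly distributed with $Z$. Mutual information is measured in nats.

**Theorem 9.** *Fix $p>1$, $\epsilon>0$, $\eta$, and $\delta\le1/4$. Let $D\to\infty$ with $\ln L=o(D)$. For the $\ell_p$ cost, each of $Q_{\rm det}$, $Q_{\rm rand}$ and $Q_{\eta,\delta}$ equals*
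$$\exp\big((E_p(1/\gamma)+o(1))D\big).$$
*The exponent satisfies $\theta^r/r\le E_p(\theta)<\infty$, and*
$$E_2(\theta)=-\tfrac12\ln(1-\theta^2),\qquad E_\infty(\theta)=\Big(1-H_2\big(\tfrac{1-\theta}2\big)\Big)\ln2.$$

The proof is in Appendix C. For $p=2$, the theorem shows that the exponent in the lower bound of Nelson et al. is exact. For $p=\infty$, their base was $2^{1-H_2(\epsilon/(1+\epsilon))}$, for $\epsilon<1$. The true base is the larger number $2^{1-H_2(\epsilon/(2+2\epsilon))}$, for every $\epsilon>0$.

### 4.2 Accuracy Depending on the Dimension

**Theorem 10.** *For the $\ell_p$ cost with $p>1$, we have $\tau(\beta)\ge\exp(D/(r\beta^r))$ for all $\beta\ge1$. There is a constant $b_p$ such that $\tau(\beta)\le b_pD\exp(b_pD/\beta^r)$ for all $\beta\ge2$.*

The proof is in Appendix D. Suppose that $L$ is polynomial in $D$. By Theorem 1 and (2), polynomially many queries suffice if and only if
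$$1+\epsilon=\Omega\big((D/\ln D)^{1/r}\big).$$
For sufficiency take $\beta=\min\{\gamma/2,D\}$, for which $L(\beta)\le L+\log_2(1+\log_2D)$.

This settles the range between $2^{1/q}$ and $D^{1/q}$ that Nelson et al. left undecided. Thresholds of this kind for estimating radii are due to Brieden et al. (2001), and we record this one as an application of Theorem 1.

## 5. Conclusions and Future Work

When the positive class is convex, the number of queries needed for evasion is determined by the caps of the cost ball, and multi-line search attains it up to a constant factor. Independent label noise gives the defender little protection. At a fixed noise rate and confidence, it increases the number of queries of a randomized adversary by only a constant factor, whatever the norm.

Several questions remain. The error term in Theorem 1(c) is uniform in the dimension for $\ell_1$ costs with $\epsilon\le1$, but we do not claim this for other costs. We have closed forms for $E_p$ only at $p=2$ and $p=\infty$. Our results also do not address a convex negative class, or errors that persist when a query is repeated.

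## Appendix A. Proofs for the Multi-Line Search Algorithms

**Proof of Lemma 3.** We keep a dyadic interval $B$ containing $v^*$ and work in phases until $|B|=1$. Each phase makes a stack pass similar to that of Aggarwal et al. (1987).

A phase starts with $B_0=B$ and an empty stack. At height $h$, the stack holds directions $s_1,\dots,s_h$ and intervals $B_1\supseteq\dots\supseteq B_h$ with
$$v(s_i)\ge\min B_i,\qquad v^*\le\max B_i.$$

Process each $u\in\mathcal W$ in turn. While $h\ge1$ and $v(u)<\min B_h$, pop $s_h$ and delete it from $\mathcal W$, since it is not a minimizer. After this, $v(u)\ge\min B_h$. Push $u$ together with the half of $B_h$ that contains $\min\{v(u),\max B_h\}$. If $B_h$ is a singleton, use $B_h$ itself. Both invariants are preserved.

After the pass, $\mathcal W=\{s_1,\dots,s_h\}$. Put $k=\lceil h/2\rceil$ and test each remaining direction for $v(u)<\min B_k$. If none satisfies this, set $B\gets B_k$. Otherwise delete $s_k,\dots,s_h$, none of which is a minimizer.

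A phase that starts with $n'$ directions makes at most $(n'-h)+2n'+h=3n'$ queries. Unless it is the last phase, it lowers $|\mathcal W|+\log_2|B|$ by at least $n'-h+h/2\ge n'/2$. The total is at most $6(n+m)+3n$ queries. Another $n$ queries identify a minimizer. ∎

**Proof of Lemma 4.** Fix a minimizer $u^*$. A *fault* is an error of (S), an error of (O), or an incorrect vote on $u^*$. The probability of any fault is at most
$$3\sum_{j,k\ge1}\kappa2^{-j-k}/6=\kappa/2.$$

*Correctness.* Until the first fault we have $u^*\in\mathcal W$, $v^*\in B$ and $v(e^*)\le\max B$. Indeed, in step 4 some direction lies below $\min B'$, so $u^*$ does too and is kept. In step 5,
$$\min B'\le v^*\le\min\{v(e),\max B\}\le\max B',$$
and $\max B'<\max B$ implies $v(e)\le\max B'$. A run that ends without a fault is therefore correct.

*Pruning.* Let $n_j$ be the size of $\mathcal W$ at the start of stage $j$ if that stage is reached without a fault, and $0$ otherwise. In a stage without faults, $\min B'\le v(e)$. So a surviving direction either has $v(u)<v(e)$ or received an incorrect vote.

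Condition on the history before stage $j$. Since $e$ is uniform, the expected number of directions of the first kind is at most $n_j/2$. The expected number of the second kind is at most $n_j/4$. Thus $\mathbb En_j\le(3/4)^{j-1}n$ and $\mathbb E\sum_jjn_j\le16n$. By Markov's inequality, except with probability $\kappa/2$,
$$\sum_jjn_j\le32n/\kappa.\tag{3}$$

*Queries.* Consider a run without faults, and suppose that stage $j$ has $k$ rounds. Each round $i<k$ has $K=ji^2n_j$ and lowers $\log_2|B|$ by that amount. The total progress $P_j$ of these rounds satisfies
$$P_j\ge jn_j(k-1)^3/3,\qquad\sum_jP_j\le m.$$

By the inequality of arithmetic and geometric means, (S) costs at most $(1+\kappa/2)K/I_\eta+O_{\kappa,\eta}(\log(1/\xi))$. Apart from the first of these two terms, round $i$ costs $O_{\kappa,\eta}(n_j(j+i))$. The last round has $K\le jk^2n_j$. So the stage costs at most
$$(1+\kappa/2)\frac{P_j}{I_\eta}+O_{\kappa,\eta}(jn_jk^2)\ \le\ (1+\kappa)\frac{P_j}{I_\eta}+O_{\kappa,\eta}(jn_j).$$
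The inequality holds because $k^2\le\alpha(k-1)^3+O_\alpha(1)$ for every $\alpha>0$.

Summing over $j$ and using (3) gives the stated budget. If the budget is exhausted or $\mathcal W$ becomes empty, we return an arbitrary candidate. The total failure probability is at most $\kappa$. ∎

## Appendix B. Proof of Lower Bounds

We prove Theorem 6. Consider an algorithm, in any of the three models, with error at most $\delta\le1/4$ and at most $Q$ expected queries. Let $\hat c$ be the cost of its output.

For $\gamma C^+\le\rho<C^-/\gamma$, let $f_\rho$ have positive class $\{A<\rho\}$. It is consistent with $C^+$ and $x^-$, and a correct output has $\rho\le\hat c\le\gamma\rho$. We draw $\ln\rho$ uniformly from its range, which has length at least $(\ln G)/3$. Subscripts on $\Pr$ and $\mathbb E$ indicate a fixed $\rho$.

**Step 1: the radius is known only approximately.** Fix the algorithm's coins. Runs with at most $16Q$ queries produce at most $2^{16Q}$ different outputs. For any one of these, the radii with $\rho\le\hat c\le\rho\gamma/\beta$ have probability at most $3\cdot2^{-L(\beta)}$. Averaging over the coins, and using Markov's inequality for longer runs, we get
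$$\Pr(\rho\le\hat c\le\rho\gamma/\beta)\le\tfrac1{16}+3\cdot2^{16Q-L(\beta)}.$$

The right side is below $1/8$ when $L(\beta)\ge16Q+6$. At $\beta=1$ the left side is at least $3/4$, so $L(1)<16Q+6$. Since $L(\beta)$ increases continuously to infinity, some $\beta\in(1,\gamma)$ has $L(\beta)=16Q+6$. Also $\Pr(\hat c<\rho)\le1/4$. Hence there are $\beta$ and $\rho$ with
$$L(\beta)=16Q+6,\qquad\Pr\nolimits_\rho(\hat c>\rho\gamma/\beta)\ge5/8.\tag{4}$$

**Step 2: every cap must be probed.** Fix any $\rho$ in the range and any $\beta\in[1,\gamma)$, and put $\pi=\Pr_\rho(\hat c>\rho\gamma/\beta)$. Let $N^+$ count the queries with cost in $[\rho/\gamma,\rho)$. For $F\subseteq S$, let $\mu(F)$ be the expected number of these queries $x$, under $f_\rho$, with $x/A(x)\in F$. Then $\mu(S)=\mathbb E_\rho N^+$.

For $w\in S^*$, let $f_{\rho,w}$ have the convex positive class
$$\{x:A(x)<\rho,\ \langle w,x\rangle<\rho/\beta\}.$$
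Its MAC is $\rho/\beta\ge C^+$. Under this classifier the event $\hat c>\rho\gamma/\beta$ is an error, so it has probability at most $\delta$. A query on which $f_\rho$ and $f_{\rho,w}$ differ has cost in $[\rho/\beta,\rho)$ and direction in $\operatorname{cap}(w,\beta)$.

With exact responses, the runs on the two classifiers agree until such a query is made. Therefore $\mu(\operatorname{cap}(w,\beta))\ge\pi-\delta$ for every $w$. For the pair in (4), this gives $Q\ge\frac38\tau(\beta)$. If the algorithm is deterministic, the directions of its single run on $f_\rho$ meet every cap, so $Q\ge\nu(\beta)$.

With noise, the chain rule shows that the relative entropy between the two transcripts is $J_\eta$ times the expected number of such queries under $f_\rho$. By data processing, this relative entropy is at least $\pi\ln(1/\delta)-\ln2$. So every cap has $\mu$-mass at least $(\pi\ln(1/\delta)-\ln2)/J_\eta$. Whenever this quantity is positive,
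$$J_\eta\,\mathbb E_\rho N^+\ge\tau(\beta)\big(\pi\ln(1/\delta)-\ln2\big).\tag{5}$$
For the pair in (4), this gives $Q\ge\tau(\beta)\ln(1/\delta)/(8J_\eta)$.

In each model $Q$ is thus bounded away from zero. So $L(\beta)=16Q+6$ is $O(Q)$ with exact responses and $O_\eta(Q)$ with noise. This proves the lower bounds in Theorem 1(a) and (b).

**Step 3: queries near the boundary.** From now on the oracle is noisy. Put $\lambda=(1-\delta)\ln(1/\delta)-\ln2>0$.

For fixed coins, $\hat c$ takes only countably many values. Hence $\Pr(\hat c=\rho)=0$, and $\Pr_\rho(\hat c>\rho)\ge1-\delta$ for almost every $\rho$. Letting $\beta\uparrow\gamma$ in (5) and averaging over $\rho$ gives
$$\mathbb EN^+\ge\tau(\gamma^-)\lambda/J_\eta.\tag{6}$$

Let $N^-$ count the queries with cost in $[\rho,\gamma^2\rho)$. Compare $f_\rho$ with the classifier whose positive class is $\{A<\rho'\}$, where $\rho'=\min\{\gamma^2\rho,C^-\}>\gamma\rho$. The two have no correct output in common, and they differ only on queries counted by $N^-$. The same entropy argument gives
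$$\mathbb EN^-\ge\lambda/J_\eta.\tag{7}$$

**Step 4: queries before the boundary is found.** Call a point *near* if its cost lies in $[\rho/\gamma,\gamma^2\rho)$. Let $N^0$ count the queries before the first near query, or all queries if none is near. Put $T=\lfloor(1-\kappa)L/I_\eta\rfloor$. Pad shorter runs with dummy queries, so that there are always at least $T$ responses.

Let $\mathcal E$ be the event that $N^0<T$ and the output is correct. On $\mathcal E$, either one of the first $T$ queries is near, or a near output is produced before the $T$-th query.

Fix the coins. A string of $T$ responses determines these at most $T+1$ points. The radii for which one of them is near have probability at most $9(T+1)2^{-L}$.

Given $\rho$, response strings correspond bijectively to patterns of flips. The entropy of one flip is $1-I_\eta$ bits. By the law of large numbers, the realized pattern has probability at most $2^{-T(1-(1+\kappa)I_\eta)}$, except on an event whose probability tends to $0$ as $T\to\infty$. Summing over the $2^T$ response strings gives
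$$\Pr(\mathcal E)\le o(1)+9(T+1)2^{(1+\kappa)I_\eta T-L}\le o(1)+9(T+1)2^{-\kappa^2L}.$$

This is at most $\kappa$ once $L$ exceeds a constant depending only on $\kappa$ and $\eta$. In that case $\Pr(N^0\ge T)\ge1-\kappa-\delta$. So for every $L$,
$$\mathbb EN^0\ge(1-2\kappa-\delta)L/I_\eta-O_{\kappa,\eta}(1).\tag{8}$$

The variables $N^0$, $N^+$ and $N^-$ count disjoint sets of queries. Adding (6), (7) and (8) finishes the proof. ∎

## Appendix C. Proof of Theorem 9

Normalize the norms and the inner product on $\mathbb R^D$ by averaging over the coordinates. Thus $\langle w,x\rangle=D^{-1}\sum_iw_ix_i$ and $\|x\|_p^p=D^{-1}\sum_i|x_i|^p$. The covering numbers are unchanged. Write $t_D(\theta)$ for $\tau(1/\theta)$ in dimension $D$. It is non-decreasing in $D$, because directions can be projected onto fewer coordinates and rescaled. Entropies $H$ are in nats.

**Lower estimate.** Let $Z$ be a source on a multiset of size $s$, with $\|Z\|_q=1$, and suppose that $s$ divides $D$. Let $\mathcal T$ be the set of vectors whose empirical distribution is the law of $Z$. The usual multinomial estimate gives $|\mathcal T|\ge(D+1)^{-s}e^{DH(Z)}$.

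Fix a direction $u$, and suppose that $F=\{w\in\mathcal T:\langle w,u\rangle\ge\theta\}$ is not empty. Draw $w$ uniformly from $F$ and, independently, a uniform coordinate $Y$. Then $w_Y$ has the law of $Z$. By Hölder's inequality,
$$\|\mathbb E[w_Y\mid Y]\|_q\ge\mathbb E\langle w,u\rangle\ge\theta.$$
Consequently
$$\ln|F|\le\sum_iH(w_i)=D\,H(w_Y\mid Y)\le D\big(H(Z)-R_Z(\theta)\big).$$

Averaging the covering constraint over $w\in\mathcal T$ gives $t_D(\theta)\ge(D+1)^{-s}e^{DR_Z(\theta)}$. Monotonicity in $D$ removes the divisibility condition, so
$$\liminf_D D^{-1}\ln t_D(\theta)\ge E_p(\theta).\tag{9}$$

**Continuity.** A $(1-\theta)$-net of $S$ meets every cap, and there is one with at most $(1+2/(1-\theta))^D$ points. So $E_p$ is finite by (9).

Choose between two variables $Y_1,Y_2$ by a coin independent of $Z$, and include the coin in $Y$. Both $I(Z;Y)$ and $\|\mathbb E[Z\mid Y]\|_q^q$ are affine in the bias of the coin. Hence $R_Z$ is a convex function of $\theta^q$, and so is $E_p$. It follows that $E_p$ is continuous on $(0,1)$.

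**Upper estimate.** Fix $0<\zeta<\theta/3$. Given $w$ with $\|w\|_q=1$, let $Z$ be uniform on the multiset $\{\pm w_i\}$. Choose a feasible $Y$ with $I(Z;Y)\le E_p(\theta)+1/D$. By duality, some function $X$ of $Y$ satisfies
$$\|X\|_p\le1,\qquad\mathbb E[XZ]\ge\theta,\qquad I(Z;X)\le E_p(\theta)+1/D.$$

Multiply both $Z$ and $X$ by one independent uniform sign $\sigma$. Since $\sigma$ is independent of $\sigma Z$, we have $I(\sigma Z;\sigma X)\le I(\sigma Z;\sigma X\mid\sigma)=I(Z;X)$. We may therefore assume that $(Z,X)$ and $(-Z,-X)$ have the same law.

Define two laws for a vector $x$ with independent coordinates. Under $P$, the coordinate $x_i$ has the law of $X$ given $Z=w_i$. Under $P_0$, it has the marginal law of $X$. Put
$$V=\langle w,x\rangle-(\theta-\zeta)\|x\|_p.$$
By the symmetry, $\mathbb E_P\langle w,x\rangle\ge\theta$, and the random variable $\|x\|_p$ has $L^p(P)$ norm at most $1$. Therefore
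$$\zeta\le\mathbb E_PV\le\mathbb E_P\big[\|x\|_p\mathbf 1_{V>0}\big]\le P(V>0)^{1/q}.$$

Under $P$, the log-likelihood ratio $\ln(dP/dP_0)$ is a sum of $D$ independent terms, with total mean $D\,I(Z;X)$. Each term is at most $\ln(2D)$, because $\Pr(Z=w_i)\ge1/(2D)$. Each is below $-z$ with probability at most $e^{-z}$. So each has second moment at most $\ln^2(2D)+2$.

By Chebyshev's inequality, the sum is at most $DE_p(\theta)+o(D)$ outside an event of probability $\zeta^q/2$. Changing measure gives
$$P_0(V>0)\ge\exp(-DE_p(\theta)-o(D)),\tag{10}$$
uniformly in $w$.

The law $P_0$ still depends on $w$, and we now remove this dependence. For $x\ne0$, round each coordinate of $x/\|x\|_p$ toward zero into the alphabet
$$\Sigma=\big(\{0\}\cup\{\pm\zeta(1+\zeta)^j:j\ge0\}\big)\cap[-D,D].$$
Call the result $x'$, and put $x'=0$ if $x=0$. Rounding moves the vector by at most $2\zeta$ in norm, and $\|x'\|_p\le1$. So $V>0$ implies $\langle w,x'\rangle>\theta-3\zeta$.

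Under $P_0$, the law of $x'$ is invariant under permutations of the coordinates. It is therefore dominated by the measure $\mu_0$ that spreads unit mass uniformly over each permutation orbit of $\Sigma^D$. This measure does not depend on $w$. Since $|\Sigma|=O_\zeta(\ln D)$, its total mass is at most $(D+1)^{|\Sigma|}=e^{o(D)}$.

Discard the zero vector and project $\mu_0$ radially onto $S$. By (10), every $1/(\theta-3\zeta)$-cap receives mass at least $\exp(-DE_p(\theta)-o(D))$. Hence
$$\limsup_DD^{-1}\ln t_D(\theta-3\zeta)\le E_p(\theta).$$
Together with (9) and continuity, this shows that $D^{-1}\ln t_D(\theta)\to E_p(\theta)$ for every $\theta\in(0,1)$.

**Query complexity.** By Theorem 1, each of the three complexities is at least a constant times $\tau(\gamma)$. For the upper bound, fix $\beta\in(1,\gamma)$. Then $L(\beta)=L+O(1)$, and (2) shows that $\nu(\beta)$ and $\tau(\beta)$ have the same exponent. Let $\beta\uparrow\gamma$ and use continuity.

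**Values of the exponent.** The bound $E_p(\theta)\ge\theta^r/r$ follows from Theorem 10. For $p=2$, a cap has normalized area $(1-\theta^2)^{D/2}e^{o(D)}$, which gives $E_2$.

For $p=\infty$, put $\varphi(\theta)=(1-H_2(\frac{1-\theta}2))\ln2$. Given any source $Z$, let $Y$ be its sign, flipped with probability $(1-\theta)/2$. When $Z=0$, let $Y$ be a fair sign. Then $\mathbb E[YZ]=\theta\|Z\|_1$ and $I(Z;Y)\le\varphi(\theta)$. So $E_\infty\le\varphi$.

Conversely, let $Z$ be a uniform sign. Then $I(Z;Y)=\mathbb E\,\varphi(|\mathbb E[Z\mid Y]|)$. Since $\varphi$ is convex and increasing, this is at least $\varphi(\theta)$ for every feasible $Y$. ∎

## Appendix D. Proof of Theorem 10

We keep the normalization of Appendix C and put $\theta=1/\beta$.

**Lower bound.** Let $s=\min\{p,2\}$, the exponent conjugate to $r$. For $z\ge0$ we have $\tanh z\le z^{s-1}$, and so $\ln\cosh z\le z^s/s$. Let $w$ be a uniform sign vector, which lies in $S^*$. Every direction $u$ has $\sum_i|u_i|^s\le D$. Therefore
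$$\Pr(\langle w,u\rangle\ge\theta)\le\inf_{\lambda>0}e^{-D(\lambda\theta-\lambda^s/s)}=e^{-D\theta^r/r}.$$
Averaging the covering constraint over $w$ gives the claim.

**Upper bound for $1<p\le2$.** We use the block construction familiar from the approximation of radii (Brieden et al., 2001). Split the coordinates into $k=\min\{D,\lfloor(\beta/2)^q\rfloor\}$ blocks of size at most $\lceil D/k\rceil$. For each block take a $1/2$-net, of size at most $5^{\lceil D/k\rceil}$, of the directions supported on it.

Every $w\in S^*$ has norm at least $k^{-1/q}\ge2\theta$ on some block. The net of that block meets the cap of $w$. So $\tau(\beta)\le D\,5^{\lceil D/k\rceil}$, and $\lceil D/k\rceil\le2+2D(2\theta)^q$.

**Upper bound for $2<p<\infty$.** Let $g$ be a standard Gaussian vector. By Markov's inequality, there is a $b$ depending only on $p$ with $\Pr(\|g\|_p\le b)\ge3/4$. Given $w\in S^*$, choose $u\in S$ with $\langle w,u\rangle=1$.

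With probability at least $1/4$, both $\|g\|_p\le b$ and $\langle w,g\rangle\ge0$ hold. On this event $x=g+2b\theta u$ satisfies $\|x\|_p\le2b$ and $\langle w,x\rangle\ge2b\theta$, so its direction lies in the cap.

The relative entropy of the law of $x$ from that of $g$ is $2b^2\theta^2\sum_iu_i^2\le2b^2\theta^2D$. Let $\alpha$ be the probability that the direction of $g$ lies in the cap. Data processing gives
$$\tfrac14\ln(1/\alpha)-\ln2\le2b^2\theta^2D.$$
This holds for every $w$, so $\tau(\beta)\le16e^{8b^2\theta^2D}$.

**Upper bound for $p=\infty$.** Let $u$ be a uniform sign vector. By symmetry we may assume that $w\ge0$. The average of $\langle w,\cdot\rangle$ over the $D$ cyclic shifts of $u$ equals $D^{-1}\sum_iu_i$. If this average is at least $\theta$, some shift lies in the cap. A union bound over the shifts gives
$$\Pr(\langle w,u\rangle\ge\theta)\ge\frac1D\Pr\Big(\sum_iu_i\ge\theta D\Big)\ge\frac1D\,e^{-O(1+D\theta^2)}.$$
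The last step is the standard lower bound on a binomial tail, valid for $\theta\le1/2$. ∎
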